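# Gradients Alone Attain the Optimal Smoothing Rate for $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p<2$, the $\ell_p$ regression loss has a Hölder-continuous gradient, and Nesterov's universal method minimizes it with $\mathcal O(\varepsilon^{-2/(3p-2)})$ gradient evaluations. Xin and Deng recently obtained $\mathcal O(\varepsilon^{-1/p})$ by smoothing each residual separately, which requires products with the data matrix. We show that this stronger access is unnecessary. For every $p\in(1,2)$, we give a randomized method that sees only gradients of the total loss and reaches expected error $\varepsilon$ after $\varepsilon^{-1/p}\operatorname{polylog}(1/\varepsilon)$ evaluations. The bound is independent of both dimensions of the matrix, uses the same Hölder constant as the universal method, and allows any proximable regularizer. It is optimal up to logarithmic factors, even among randomized methods with matrix access. The method smooths the loss along three random vectors built from its own steps at all dyadic time scales. The main estimate shows that the iterates cannot follow the singularities of the resulting surrogate.

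## 1 Introduction

We study, for $p\in(1,2)$, the regularized regression problem

$$
\min_{u\in\mathbb R^n}\Big\{F(u):=f(u)+\omega(u)\Big\},\qquad f(u):=\frac1p\|Au-b\|_p^p,\quad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m, \tag{1}
$$

where $\omega$ is convex and proximable. The gradient of $f$ is $(p-1)$-Hölder continuous in the Euclidean norm, with best constant $2^{2-p}\|A\|_{2\to p}^p$. Let $\Lambda\ge\|A\|_{2\to p}$, let $D$ bound the initial distance to a solution, and put

$$K:=\Lambda D\,\varepsilon^{-1/p}.$$

The universal fast gradient method of Nesterov (2015) solves (1) to accuracy $\varepsilon$ with $\mathcal O(K^{2p/(3p-2)})$ first-order queries. In high dimension, this cannot be improved on the class of all convex functions with the same Hölder constant.

Xin and Deng (2026) reduce the dependence on $\varepsilon$ to $\varepsilon^{-1/p}$, and prove that this is optimal for deterministic methods that multiply by $A$ and $A^\top$. Their improvement changes two things at once. The class of objectives is smaller, and the oracle is stronger: their method reads the residual vector $Au-b$ and replaces the loss of each coordinate by a $p$-Huber function. A gradient oracle returns only a sum over all coordinates, so it does not permit this operation.

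This leaves open which change is responsible for the gain. Must a method see the structure of (1), or is it enough that the structure is present?

### 1.1 Contributions

First, we prove that gradients suffice. For every $p\in(1,2)$, problem (1) can be solved with $K\operatorname{polylog}K$ evaluations of $\nabla f$ (Theorem 3.4). The method never sees $A$, $b$, $m$, a residual, or a function value.

| Method | Access to $f$ | Number of calls |
|---|---|---|
| Nesterov (2015) | values and gradients | $\mathcal O(K^{2p/(3p-2)})$ |
| Xin and Deng (2026) | $b$ and products with $A,A^\top$ | $\mathcal O(K)$ for $\Lambda=m^{1/p-1/2}\lVert A\rVert$ |
| Theorem 3.4 | gradients | $K\operatorname{polylog}K$ for any $\Lambda\ge\lVert A\rVert_{2\to p}$ |

At $p=3/2$, the exponent of $1/\varepsilon$ in the gradient model falls from $4/5$ to $2/3$. As $p\downarrow1$, its limit falls from $2$ to $1$. Since $\|A\|_{2\to p}\le m^{1/p-1/2}\|A\|$, the theorem also recovers the bound of Xin and Deng, in expectation and up to logarithms, with the weaker oracle.

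Second, we introduce a smoothing that can be evaluated from gradients. It is a finite average of translated and dilated copies of $f$, so it still has points of infinite curvature. We make these points move at random, by amounts proportional to the recent displacements of the method. Lemma 3.2 shows that the iterates then meet little of the singular curvature, although they depend on all earlier random choices.

Finally, we deduce a lower bound of $\Omega(K)$ for randomized methods from recent results on linear systems (Theorem 3.5). Thus the randomized gradient complexity and the randomized matrix–vector complexity of (1) agree up to logarithmic factors.

### 1.2 Related work

**Black-box Hölder-smooth optimization.** Lower bounds for the general class go back to Nemirovski and Yudin (1983). See Guzmán and Nemirovski (2015), and Diakonikolas and Guzmán (2020) for randomized methods. Their hard instances are smoothed maxima of affine functions. Our result shows that no instance of (1) is equally hard. We know of no earlier published dimension-free improvement on the universal rate for (1) in the gradient model.

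**Smoothing.** The methods of Nesterov (2005) and of Xin and Deng (2026) need an explicit representation of the objective. Randomized smoothing needs only gradients (Duchi, Bartlett and Wainwright, 2012), and Even and Massoulié (2021) adapt its covariance to the data in linear models. These methods reduce the number of parallel rounds. Because of sampling noise, they do not reduce the total number of queries below the black-box rate.

**Iterative refinement and other tools.** Our outer loop is the iterative refinement of Adil, Kyng, Peng and Sachdeva (2019), which builds on the mixed quadratic and $p$-th power functions of Bubeck, Cohen, Lee and Li (2018). Pulling an accelerated iterate toward an older point is the Katyusha momentum of Allen-Zhu (2017). We apply it at every dyadic scale, using the binary indexed tree of Fenwick (1994). Accumulating squared steps in each coordinate is the idea behind AdaGrad (Duchi, Hazan and Singer, 2011), although here the coordinates are hidden. Lemma 3.2 is related in spirit to the study of Brownian local time on Hölder curves by Bass and Burdzy (2001).

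## 2 Problem formulation and a smoothing computed from gradients

Let $\omega$ be proper, closed and convex, and suppose that (1) has a minimizer, with optimal value $F^\star$. A method receives $p$, $\varepsilon$, a point $u_0\in\operatorname{dom}\omega$, and positive numbers $\Lambda\ge\|A\|_{2\to p}$ and $D\ge\operatorname{dist}(u_0,\operatorname{argmin}F)$. It may evaluate $\nabla f$ anywhere in $\mathbb R^n$, and it may evaluate the proximal map of any positive multiple of $\omega$.

Unmarked norms are Euclidean or spectral, and $a_i^\top$ is the $i$-th row of $A$. We write

$$B_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$$

for a Bregman divergence, and $\gamma$ for a standard normal variable. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p$. Proofs are in Appendix A.

### 2.1 Scalar estimates

Define

$$
\psi(x):=\frac{|x|^p}{p},\qquad h_s(d):=d^2\max\{|s|,|d|\}^{p-2},\qquad J_\kappa(x):=\mathbb E\,\psi(x+\kappa\gamma)-\psi(x),
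$$

with $h_s(0):=0$. Up to constants, $h_s$ is the $p$-Huber function of radius $|s|$. It increases with $|d|$, and $x\mapsto h_s(\sqrt x)$ is concave. For $0<t\le1$,

$$
h_s(td)\le t^ph_s(d),\qquad h_s(d/t)\le t^{-2}h_s(d),\qquad h_{ts}(d)\le t^{p-2}h_s(d). \tag{2}
$$

**Lemma 2.1.** *For all $x,d\in\mathbb R$ and $\kappa\ge0$, the following hold.*

*(a) $B_\psi(x+d,x)\asymp B_\psi(x,x+d)\asymp h_x(d)$, and $|\psi'(x+d)-\psi'(x)|\lesssim|d|\max\{|x|,|d|\}^{p-2}$.*

*(b) $J_\kappa$ is even and nonincreasing on $[0,\infty)$, and $J_\kappa(x)\asymp h_x(\kappa)$.*

The next lemma says that a Jensen gap is insensitive to shifts smaller than the noise. It holds for every centered noise distribution, which is what allows us to handle adaptivity.

**Lemma 2.2.** *Let $X$ be centered, with $\varrho:=(\mathbb E|X|^p)^{1/p}\in(0,\infty)$, and let $g(x):=\mathbb E\,\psi(x+X)-\psi(x)$. Then*

$$g(x+d)\le e^{C|d|/\varrho}\,g(x)\qquad\text{for all }x,d\in\mathbb R.$$

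We also use the smaller exponent $q:=(1+p)/2$, and put $\delta:=p-q=(p-1)/2$. The functions $\tilde\psi,\tilde h,\tilde J$ are defined as above with $q$ in place of $p$. Both lemmas and (2) apply to them. For every $\rho>0$,

$$
h_s(d)\le\begin{cases}\rho^{p-2}d^2&\text{if }\max\{|s|,|d|\}\ge\rho,\\ \rho^{\delta}\,\tilde h_s(d)&\text{otherwise.}\end{cases} \tag{3}
$$

### 2.2 The surrogate

For an integer $M\ge1$, let $\nu$ be the uniform distribution on the $4M^2$ unit vectors

$$
v=\big(\zeta,\ \sqrt{1-\zeta^2}\cos\phi,\ \sqrt{1-\zeta^2}\sin\phi\big),\qquad \zeta=\pm\frac{2j-1}{2M},\quad \phi=\frac{\pi k}{M},
$$

where $1\le j\le M$ and $1\le k\le2M$. By Archimedes' theorem, the projection of the uniform measure on the sphere onto any line is uniform on an interval. The grid inherits this property approximately.

**Lemma 2.3.** *The measure $\nu$ is invariant under $v\mapsto-v$, and $\int|v_1|^{q-2}\,d\nu\le1/(q-1)$. For all $Z\in\mathbb R^3$, $y\in\mathbb R$ and $s\ge0$,*

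$$\nu\{|\langle v,Z\rangle+y|\le s\}\le\nu\{|\langle v,Z\rangle|\le s\}+8M^{-1/2}.$$

**Definition 2.4.** For a base point $u\in\mathbb R^n$ and a matrix $\Xi\in\mathbb R^{n\times3}$, set

$$
\Psi_\Xi(y):=\int|v_1|^p\Big[f\Big(u+\frac{\Xi v+y}{v_1}\Big)-f\Big(u+\frac{\Xi v}{v_1}\Big)\Big]d\nu(v).
$$

Its gradient costs $4M^2$ oracle calls:

$$
\nabla\Psi_\Xi(y)=\int\psi'(v_1)\,\nabla f\Big(u+\frac{\Xi v+y}{v_1}\Big)\,d\nu(v). \tag{4}
$$

For the analysis, let $r_i:=(Au-b)_i$. Homogeneity of $\psi$ gives

$$
\Psi_\Xi(y)=\sum_{i=1}^m\varphi_{Z_i}(a_i^\top y),\qquad \varphi_Z(y):=\int\big[\psi(\langle v,Z\rangle+y)-\psi(\langle v,Z\rangle)\big]d\nu,
$$

where $Z_i:=(r_i,0,0)^\top+\Xi^\top a_i$. Each $\varphi_Z$ is convex, continuously differentiable and even, and it vanishes at zero. Hence $\Psi_\Xi$ is convex and $\Psi_\Xi\ge\Psi_\Xi(0)=0$.

If $\nu$ were exactly uniform, adding isotropic Gaussian noise to $Z$ could not increase $\varphi_Z(y)$ in expectation. The next proposition bounds the increase caused by the grid, and also bounds the curvature.

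**Proposition 2.5.** *Let $\Gamma$ be standard normal in $\mathbb R^3$. For all $Z\in\mathbb R^3$, $y\in\mathbb R$, $\rho>0$ and $|e|\le\kappa$,*

$$
\mathbb E\,\varphi_{Z+\kappa\Gamma}(y)-\varphi_Z(y)\ \lesssim\ M^{-1/2}\rho^{p-2}\kappa^2+\rho^\delta\int\tilde J_\kappa(\langle v,Z\rangle+y)\,d\nu, \tag{5}
$$

$$
B_{\varphi_Z}(y,y-e)\ \lesssim\ \rho^{p-2}e^2+\rho^\delta\int\tilde J_\kappa(\langle v,Z\rangle+y)\,d\nu. \tag{6}
$$

## 3 Nearly optimal gradient complexity

Subsection 3.1 gives an accelerated method that computes a descent direction at a base point. Subsection 3.2 analyzes it and repeats it to solve (1). Subsection 3.3 gives the lower bound.

### 3.1 Accelerated proximal gradient with dyadic anchors

For $\mu>0$, let $\omega_\mu:=\omega+\frac\mu2\|\cdot-u_0\|^2$ and $F_\mu:=f+\omega_\mu$. At a base point $u\in\operatorname{dom}\omega$, define

$$
P(y):=\langle\nabla f(u),y\rangle+\omega_\mu(u+y)-\omega_\mu(u),\qquad H(y):=\sum_{i=1}^mh_{r_i}(a_i^\top y).
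$$

The function $P$ is convex and proximable, and $P(0)=0$. By Lemma 2.1,

$$
F_\mu(u+y)-F_\mu(u)=P(y)+B_f(u+y,u),\qquad B_f(u+y,u)\asymp H(y). \tag{7}
$$

Let $T=2^{L-1}$ with $L\ge2$. The *anchors* of a time $t\in\{1,\dots,T\}$ are

$$\mathcal A(t):=\{t-2^j:\ j\ge0,\ 2^j\text{ divides }t\}.$$

Put $k_t:=|\mathcal A(t)|\le L$, and call $t^-:=\min\mathcal A(t)$ the *parent* of $t$. It is obtained by deleting the lowest nonzero binary digit of $t$.

> **Algorithm 1.** Input: base point $u$ and parameters $\mu,L,M$.
>
> Set $y_0=z_0=0$ and $\Xi_1=0$. For $t=1,\dots,T$:
>
> 1. $x_t\leftarrow\big(\sum_{s\in\mathcal A(t)}y_s+z_{t-1}/T\big)\big/(k_t+1/T)$.
> 2. $g_t\leftarrow\nabla\Psi_{\Xi_t}(x_t)$, computed by (4).
> 3. $z_t\leftarrow\operatorname{argmin}_z\big\{\langle g_t,z\rangle+P(z)+\frac{\mu T}2\|z-z_{t-1}\|^2\big\}$.
> 4. $y_t\leftarrow\big(\sum_{s\in\mathcal A(t)}y_s+z_t/T\big)\big/(k_t+1/T)$.
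> 5. Draw independent standard normal vectors $\Gamma_t,\Gamma_t'\in\mathbb R^3$, and set
> $$\Xi_{t+1}\leftarrow\Xi_t+L\,(x_t-y_{t^-})\,\Gamma_t^\top+L\,(y_t-x_t)\,\Gamma_t'^\top.$$
>
> Output: $\bar y:=\big(Ly_T+\frac1T\sum_{t=1}^Ty_t\big)\big/(L+1)$.

With the single anchor $t-1$, steps 1–4 are the usual three-sequence accelerated method. The additional anchors contribute negative Bregman terms at every time scale, and these terms pay for step 5. Write $\Psi_t:=\Psi_{\Xi_t}$.

**Lemma 3.1.** *For every $w\in\operatorname{dom}P$, every run of Algorithm 1 satisfies*

$$
(L+1)P(\bar y)\le P(w)+\frac\mu2\|w\|^2-\frac\mu2\sum_{t=1}^T\|z_t-z_{t-1}\|^2+\mathcal W+\mathcal R+\mathcal C-\mathcal D,
$$

*where*

$$
\mathcal W:=\sum_{t=1}^T\ \sum_{s\in\mathcal A(t)\setminus\{0\}}\big[\Psi_t(y_s)-\Psi_s(y_s)\big],\qquad \mathcal R:=(L+1)\sum_{t=1}^TB_{\Psi_t}(y_t,x_t),
$$

$$
\mathcal C:=\frac1T\sum_{t=1}^T\langle g_t,w\rangle,\qquad \mathcal D:=\sum_{t=1}^TB_{\Psi_t}(y_{t^-},x_t).
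$$

### 3.2 Upper bound on gradient complexity

Each of $\mathcal W,\mathcal R,\mathcal C,\mathcal D$ is a sum over rows, so we analyze one row at a time. Fix $a=a_i$ and $r=r_i$, and write $\hat y:=a^\top y$ for any vector $y$. Define

$$
d_t:=\hat x_t-\hat y_{t^-},\qquad e_t:=\hat y_t-\hat x_t,\qquad \kappa_t:=L\sqrt{d_t^2+e_t^2},\qquad Z_t:=(r,0,0)^\top+\Xi_t^\top a,
$$

$$
V_t:=\sum_{j\le t}\kappa_j^2,\qquad \sigma_t:=\sqrt{r^2+V_t},\qquad \Phi:=\mathbb E\,h_r\big(\sqrt{V_T}\big).
$$

Given the past, $Z_{t+1}-Z_t$ is centered normal with covariance $\kappa_t^2I_3$. Thus $\sigma_t$ acts as a smoothing radius for this row, although the algorithm never computes it.

The parent map makes $\{0,\dots,T\}$ a tree with root $0$ and at most $L$ vertices on each path from the root. Let $I_s$ be the subtree rooted at $s$. It is an interval of integers beginning at $s$. If $s\in\mathcal A(t)$, then $\{s,\dots,t-1\}\subseteq I_s$.

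The following estimate controls the singular terms in (5) and (6).

**Lemma 3.2.** *For every row,*

$$
\mathbb E\sum_{j=1}^T\ \sum_{s:\,j\in I_s}\sigma_j^\delta\int\tilde J_{\kappa_j}\big(\langle v,Z_j\rangle+\hat y_s\big)\,d\nu\ \lesssim\ L^2\,\Phi .
$$

An arbitrary adapted sequence could stay at a singular point $-\langle v,Z_j\rangle$ and violate this bound by a power of $T$. The iterates cannot do so. Each $\hat y_s$ differs from its parent by only $\mathcal O(1/L)$ times the noise that immediately follows it. By Lemma 2.2, replacing a point by its parent therefore costs a factor $1+\mathcal O(1/L)$. After at most $L$ replacements we reach a fixed point, where the sum telescopes.

The right side of Lemma 3.2 does not involve $M$. We may therefore take $\rho$ to be a small multiple of $\sigma_j$ in Proposition 2.5, and then take $M$ large. This makes the cost of step 5 smaller than $\mathcal D$.

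**Theorem 3.3.** *There are constants $C_0,C_1,c_1>0$, depending only on $p$, with the following property. If $M=\lceil C_0L^{40/(p-1)}\rceil$, then for every fixed $w\in\operatorname{dom}P$,*

$$
\mathbb E\Big[(L+1)P(\bar y)+\frac{c_1}{L^2}H(\bar y)\Big]\le P(w)+C_1L^2H(w)+\frac\mu2\|w\|^2+C_1\Big(\frac{M\Lambda^2}{\mu T^2}\Big)^{\frac p{2-p}}.
$$

By (7), a short step along $\bar y$ removes an inverse polylogarithmic fraction of the objective gap, up to the last term. The complete method sets $\mu:=\varepsilon/D^2$ and iterates

$$
u_1:=\operatorname{argmin}_u\{\langle\nabla f(u_0),u\rangle+\omega_\mu(u)\},\qquad u_{k+1}:=u_k+\tau\,\bar y(u_k). \tag{8}
$$

Here $\bar y(u_k)$ is the output of a fresh run of Algorithm 1 at $u_k$, with $M$ as in Theorem 3.3. The step size is $\tau:=c_2L^{-3/(p-1)}$, and $L\ge2$ is the least integer for which

$$T^2\ge C_2K^2M/\tau. \tag{9}$$

The constant $c_2$ is sufficiently small and $C_2$ is sufficiently large.

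**Theorem 3.4.** *Let $1<p<2$ and $K=\Lambda D\varepsilon^{-1/p}\ge2$. For $k=\lceil CL^2\tau^{-2}\rceil$, method (8) satisfies*

$$\mathbb E\,F(u_k)-F^\star\le\varepsilon.$$

*It uses*

$$\mathcal O\big(K\,(\log K)^{110/(p-1)}\big)$$

*evaluations of $\nabla f$ and of the proximal map. The implied constant depends only on $p$.*

The method stores $\mathcal O(\log K)$ vectors in $\mathbb R^n$ and performs $\mathcal O(n)$ additional arithmetic operations per gradient evaluation.

**Population and group losses.** The proof does not depend on the number of rows. It applies unchanged to $f(u)=\int\psi(a^\top u-b)\,d\lambda(a,b)$ whenever $\int(\|a\|^p+|b|^p)\,d\lambda<\infty$, with $\Lambda^p\ge\max_{\|u\|\le1}\int|a^\top u|^p\,d\lambda$. This covers population risks. A Euclidean norm to the power $p$ is a Gaussian average of such terms, so it also covers group losses $\frac1p\sum_i\|A_iu-b_i\|^p$, including discrete $p$-Laplacian energies.

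### 3.3 Lower bound for randomized methods

The lower bound of Xin and Deng concerns deterministic methods. Combining their use of Kashin's embedding with the lower bounds of Dereziński, Epperly and Meyer (2026) and Shamir (2026) extends it to randomized methods.

**Theorem 3.5.** *There are universal constants $c,C>0$ such that the following holds whenever $K\ge C$. Suppose that a randomized method attains expected error at most $\varepsilon$, in all dimensions, on every instance of (1) with $\omega\equiv0$, $u_0=0$, $\|A\|_{2\to p}\le\Lambda$, and a minimizer of norm at most $D$. Then it makes at least $cK$ oracle calls in the worst case. This remains true if it is given $b$ and may also multiply by $A$ and $A^\top$.*

## 4 Conclusion

For every $1<p<2$, the dimension-free randomized gradient complexity of $\ell_p$ regression is $\Lambda D\varepsilon^{-1/p}$, up to logarithmic factors. The polynomial gain over the universal method comes from the class of objectives and requires no access to the matrix.

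The result concerns oracle complexity. The logarithmic exponent is large and has not been optimized, and we make no claim about practical performance. The method needs $p$, $\Lambda$ and $D$, and the proof does not cover $p=1$. We do not know whether a deterministic gradient method can attain the same rate.

## A Proofs omitted from the main text

### A.1 Proofs for Section 2

#### A.1.1 Proof of Lemma 2.1

(a) Let $s:=\max\{|x|,|d|\}$. On the segment between $x$ and $x+d$ we have $\psi''\ge(p-1)(2s)^{p-2}$ almost everywhere. This gives both lower bounds.

If $|d|\le|x|/2$, then $\psi''\lesssim s^{p-2}$ on the segment. Otherwise $s\asymp|d|$, and we use

$$|\psi'(x+d)-\psi'(x)|\le2^{2-p}|d|^{p-1}. \tag{10}$$

In both cases $|\psi'(x+d)-\psi'(x)|\lesssim|d|s^{p-2}$. The two divergences are nonnegative and sum to $d\,(\psi'(x+d)-\psi'(x))$, which gives the upper bounds.

(b) Evenness is clear. For $x\ge0$,

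$$J_\kappa'(x)=\frac12\,\mathbb E\int_0^{\kappa|\gamma|}\big[\psi''(x+t)-\psi''(x-t)\big]dt\le0,$$

because $|x+t|\ge|x-t|$. By (a), $J_\kappa(x)=\mathbb EB_\psi(x+\kappa\gamma,x)\asymp\mathbb Eh_x(\kappa\gamma)$. By (2), the last quantity lies between $\Pr(|\gamma|\ge1)\,h_x(\kappa)$ and $2h_x(\kappa)$. ∎

Inequality (10) and duality show that $\nabla f$ has Hölder constant at most $2^{2-p}\|A\|_{2\to p}^p$. Comparing the gradients at $tu$ and $-tu$ as $t\to\infty$ gives equality, as stated in the introduction.

#### A.1.2 Proof of Lemma 2.2

Since $X$ is centered, $g(x)=\mathbb EB_\psi(x+X,x)\asymp\mathbb Eh_x(X)>0$. Also $g'(x)=\mathbb E[\psi'(x+X)-\psi'(x)]$. It suffices to prove $|g'|\lesssim g/\varrho$ and integrate $(\log g)'$.

Suppose that $|x|\le\varrho/2$. By (10), $|g'(x)|\lesssim\varrho^{p-1}$. Since $h_x(X)\ge|X|^p-|x|^p$, we also have $g(x)\gtrsim\varrho^p$.

Suppose that $|x|>\varrho/2$. Write $g'(x)=\mathbb EY$, where

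$$Y:=\psi'(x+X)-\psi'(x)-\psi''(x)X.$$

If $|X|\le|x|/2$, Taylor's theorem gives $|Y|\lesssim|x|^{p-3}X^2$. Otherwise,

$$|Y|\lesssim|X|^{p-1}+|x|^{p-2}|X|\lesssim|X|^p/|x|.$$

In both cases $|Y|\lesssim h_x(X)/|x|$. Hence $|g'(x)|\lesssim g(x)/|x|\lesssim g(x)/\varrho$. ∎

#### A.1.3 Proof of Lemma 2.3

The map $(\zeta,\phi)\mapsto(-\zeta,\phi+\pi)$ preserves the grid and sends $v$ to $-v$. The midpoint rule underestimates the integral of the convex function $\zeta^{q-2}$ on $(0,1]$, which gives the moment bound.

A uniform point on the sphere has independent uniform coordinates $\zeta$ and $\phi$. Rounding them to the grid produces a sample from $\nu$. The rounding changes $\zeta$ by at most $1/(2M)$, changes $\sqrt{1-\zeta^2}$ by at most $M^{-1/2}$, and changes $\phi$ by at most $\pi/(2M)$. The point therefore moves by at most $\eta:=4M^{-1/2}$.

The last claim is trivial for $Z=0$. Otherwise, rescale so that $\|Z\|=1$. Before rounding, $\langle v,Z\rangle$ is uniform on $[-1,1]$. Consequently,

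$$\nu\{|\langle v,Z\rangle+y|\le s\}\le\min\{s,1\}+\eta,\qquad \nu\{|\langle v,Z\rangle|\le s\}\ge\min\{s,1\}-\eta.$$

Subtracting proves the claim. ∎

#### A.1.4 Proof of Proposition 2.5

Write $W:=\langle v,Z\rangle$. Each $\langle v,\Gamma\rangle$ is standard normal, so the left side of (5) equals

$$\int\big[J_\kappa(W+y)-J_\kappa(W)\big]d\nu.$$

Choose $C$ with $J_\kappa(x)\le Ch_x(\kappa)$, and put $\bar J:=C\rho^{p-2}\kappa^2$. If $J_\kappa(x)>\bar J$, then the second case of (3) applies. By Lemma 2.1(b) for the exponent $q$,

$$J_\kappa\le\min\{J_\kappa,\bar J\}+C'\rho^\delta\tilde J_\kappa.$$

The nonempty superlevel sets of $J_\kappa$ are intervals centered at zero. Integrating the last inequality of Lemma 2.3 over the levels in $(0,\bar J]$ gives

$$\int\min\{J_\kappa(W+y),\bar J\}\,d\nu\le\int J_\kappa(W)\,d\nu+8M^{-1/2}\bar J.$$

These two inequalities prove (5).

For (6), Lemma 2.1(a) gives $B_{\varphi_Z}(y,y-e)\asymp\int h_{W+y}(e)\,d\nu$. Apply (3), and then use $\tilde h_x(e)\le\tilde h_x(\kappa)\lesssim\tilde J_\kappa(x)$. ∎

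### A.2 Proofs for Section 3

Let $\mathbb E_t$ denote conditional expectation given the random vectors of iterations $1,\dots,t-1$. These vectors determine $\Xi_t,x_t,y_t,z_t,\kappa_t$ and $\sigma_t$. All these variables have finite moments of every order, because $\nabla f$ has polynomial growth and proximal maps are nonexpansive.

We use a classical martingale inequality; see Burkholder (1973). Let $(X_t)$ be a square-integrable Euclidean martingale starting at zero, with total predictable quadratic variation $V$. Then

$$
\mathbb E\,h_s\big(\max_t\|X_t\|\big)\le5\,\mathbb E\,h_s(\sqrt V), \tag{11}
$$

and likewise for $\tilde h_s$. To verify it, stop the martingale just before its predictable variation exceeds $\lambda>0$. Doob's inequality gives

$$\mathbb E\min\{\max_t\|X_t\|^2,\lambda\}\le4\,\mathbb E\min\{V,\lambda\}+\lambda\Pr(V>\lambda)\le5\,\mathbb E\min\{V,\lambda\}.$$

The concave function $x\mapsto h_s(\sqrt x)$ is a nonnegative mixture of the functions $\min\{x,\lambda\}$, so (11) follows.

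#### A.2.1 Proof of Lemma 3.1

Let $\ell_t(y):=\Psi_t(x_t)+\langle g_t,y-x_t\rangle$. By step 4,

$$(k_t+1/T)\,\ell_t(y_t)=\sum_{s\in\mathcal A(t)}\ell_t(y_s)+\ell_t(z_t)/T.$$

We have $\ell_t=\Psi_t-B_{\Psi_t}(\cdot,x_t)$. Moreover, $\ell_t(z_t)\le\langle g_t,z_t\rangle$, because $\ell_t(0)\le\Psi_t(0)=0$.

Put $Q_t:=P(y_t)+\Psi_t(y_t)$ for $t\ge1$. Use the convexity of $P$, and keep only the parent's term among the negative divergences. This gives

$$
\begin{aligned}
(k_t+1/T)\,Q_t\le{}&\sum_{s\in\mathcal A(t)\setminus\{0\}}\big[Q_s+\Psi_t(y_s)-\Psi_s(y_s)\big]+\frac1T\big[\langle g_t,z_t\rangle+P(z_t)\big]\\
&+(L+1)B_{\Psi_t}(y_t,x_t)-B_{\Psi_t}(y_{t^-},x_t).
\end{aligned}
$$

Optimality in step 3 gives

$$
\frac1T\big[\langle g_t,z_t-w\rangle+P(z_t)-P(w)\big]\le\frac\mu2\big(\|w-z_{t-1}\|^2-\|w-z_t\|^2-\|z_t-z_{t-1}\|^2\big).
$$

Each $s\in\{1,\dots,T-1\}$ is an anchor of exactly $k_s$ times, namely the times $s+2^j$ with $2^j$ dividing $s$. Also $k_T=L$. Summing over $t$ therefore leaves $LQ_T+\frac1T\sum_tQ_t$ on the left. This is at least $(L+1)P(\bar y)$, since $\Psi_t\ge0$ and $P$ is convex. ∎

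#### A.2.2 Proof of Lemma 3.2

Fix $v$ in the support of $\nu$, and put $W_j:=\langle v,Z_j\rangle$. This is a martingale with $W_1=v_1r$. Its $j$-th increment is conditionally normal with variance $\kappa_j^2$. Define

$$G_j(y):=\tilde J_{\kappa_j}(W_j+y)\ge0,\qquad U_j:=\sum_{s:\,j\in I_s}G_j(\hat y_s).$$

If $1\le s<s'\le T+1$ and $y$ is determined at time $s$, then

$$
\mathbb E_s\sum_{j=s}^{s'-1}G_j(y)=\mathbb E_s\,\tilde\psi(W_{s'}+y)-\tilde\psi(W_s+y). \tag{12}
$$

*Step 1: replacing a point by its parent.* Let $s\ge1$, and write $I_s=\{s,\dots,s'-1\}$. Conditionally at time $s$, the variable $X:=W_{s'}-W_s$ is centered. By Jensen's inequality,

$$(\mathbb E_s|X|^q)^{1/q}\ge\mathbb E_s|W_{s+1}-W_s|\ge\kappa_s/2.$$

On the other hand, $|\hat y_s-\hat y_{s^-}|=|d_s+e_s|\le\sqrt2\,\kappa_s/L$. Apply Lemma 2.2, with exponent $q$, to the conditional law of $X$. By (12),

$$
\mathbb E_s\sum_{j\in I_s}G_j(\hat y_s)\le e^{C/L}\,\mathbb E_s\sum_{j\in I_s}G_j(\hat y_{s^-}). \tag{13}
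$$

If $\kappa_s=0$, then $\hat y_s=\hat y_{s^-}$ and (13) is trivial.

*Step 2: summing from a given time.* Fix $t\ge1$. Let $\mathcal S_0$ be the set of proper ancestors of $t$. Since subtrees are intervals, these are exactly the vertices $s<t$ whose subtrees meet $\{t,\dots,T\}$. Define

$$\mathcal S_{k+1}:=\{s\ge t:\ s^-\in\mathcal S_k\}.$$

The sets $\mathcal S_1,\dots,\mathcal S_{L-1}$ partition $\{t,\dots,T\}$. Put

$$N_k:=\mathbb E_t\sum_{s\in\mathcal S_k}\ \sum_{j\in I_s,\ j\ge t}G_j(\hat y_s).$$

The children of a vertex have disjoint subtrees, all contained in the subtree of that vertex. Hence (13) gives $N_{k+1}\le e^{C/L}N_k$, and therefore

$$\mathbb E_t\sum_{j\ge t}U_j=\sum_{k=0}^{L-1}N_k\lesssim LN_0.$$

In $N_0$, extend each inner sum to all $j\in\{t,\dots,T\}$ and use (12). Lemma 2.1(a) and the conditional form of (11) then give

$$
\mathbb E_t\sum_{j\ge t}U_j\lesssim L\sum_{s\in\mathcal S_0}\mathbb E_t\,\tilde h_{W_t+\hat y_s}(W_{T+1}-W_t)\lesssim L\sum_{s\in\mathcal S_0}\mathbb E_t\,\tilde h_{W_t+\hat y_s}\big(\sqrt{V_T}\big).
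$$

For general $t$, we have $|\mathcal S_0|\le L$, and each value of $\tilde h$ on the right is at most $\sigma_T^q$. For $t=1$, we have $\mathcal S_0=\{0\}$ and $W_1+\hat y_0=v_1r$, so (2) applies. Thus

$$
\mathbb E_t\sum_{j\ge t}U_j\lesssim L^2\,\mathbb E_t\,\sigma_T^q,\qquad \mathbb E\sum_{j\ge1}U_j\lesssim L\,|v_1|^{q-2}\,\mathbb E\,\tilde h_r\big(\sqrt{V_T}\big). \tag{14}
$$

*Step 3: inserting the weights.* Since $\sigma_0=|r|$, summation by parts gives

$$\sum_{j\ge1}\sigma_j^\delta U_j=|r|^\delta\sum_{j\ge1}U_j+\sum_{t\ge1}(\sigma_t^\delta-\sigma_{t-1}^\delta)\sum_{j\ge t}U_j.$$

Each difference $\sigma_t^\delta-\sigma_{t-1}^\delta$ is nonnegative and determined at time $t$. By (14),

$$
\mathbb E\sum_j\sigma_j^\delta U_j\lesssim L|v_1|^{q-2}\,\mathbb E\big[|r|^\delta\tilde h_r(\sqrt{V_T})\big]+L^2\,\mathbb E\big[(\sigma_T^\delta-|r|^\delta)\,\sigma_T^q\big].
$$

The first expectation is at most $\Phi$, because $|r|^\delta\tilde h_r\le h_r$. For the second, apply $1-x^\delta\le1-x^2$ with $x=|r|/\sigma_T\in[0,1]$, omitting the trivial case $\sigma_T=0$:

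$$(\sigma_T^\delta-|r|^\delta)\,\sigma_T^q\le V_T\,\sigma_T^{p-2}\le h_r\big(\sqrt{V_T}\big).$$

Integrating over $v$ and using Lemma 2.3 completes the proof. ∎

#### A.2.3 Proof of Theorem 3.3

Fix row $i$, and denote its contributions to Lemma 3.1 by $\mathcal W_i,\mathcal R_i,\mathcal C_i,\mathcal D_i$. Set

$$
\theta:=M^{-1/4},\qquad E_i:=\Big(\sum_te_t^2\Big)^{p/2},\qquad \beta:=\sqrt{V_T}+\max_t\|Z_t-Z_1\|.
$$

The martingale $Z_t-Z_1$ has predictable variation $3V_T$. By (2) and (11),

$$\mathbb E\,h_r(\beta)\le64\,\Phi. \tag{15}$$

Summing the increments along the path from $0$ to $t$ and applying Cauchy–Schwarz gives

$$\max\{|\hat x_t|,|\hat y_t|\}\le\sqrt{2L}\,\sqrt{V_T}/L\le\sqrt{V_T}. \tag{16}$$

Comparison of sums with integrals gives

$$\sum_j\kappa_j^2\sigma_j^{p-2}\le\frac2p\,h_r\big(\sqrt{V_T}\big),\qquad \sum_je_j^2\sigma_j^{p-2}\le\frac2p\,E_i. \tag{17}$$

Times with $\sigma_j=0$ have $\kappa_j=e_j=0$ and contribute nothing to the estimates below.

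*The terms $\mathcal W_i$ and $\mathcal R_i$.* Expand each difference $\varphi_{Z_t}(\hat y_s)-\varphi_{Z_s}(\hat y_s)$ into its increments at the times $j=s,\dots,t-1$. All these times lie in $I_s$. Bound the conditional expectation of each increment by (5) with $\rho=\theta\sigma_j$, and note that $M^{-1/2}\theta^{p-2}\le\theta$.

These upper bounds are nonnegative. Each $s$ is an anchor at most $L$ times, and each $j$ lies in at most $L$ subtrees. Hence (17) and Lemma 3.2 give

$$\mathbb E\,\mathcal W_i\lesssim L\,(L\theta+L^2\theta^\delta)\,\Phi\lesssim L^3\theta^\delta\,\Phi. \tag{18}$$

Similarly, apply (6) with $\rho=\theta\sigma_t$, and use $t\in I_t$. This gives

$$\mathbb E\,\mathcal R_i\lesssim L\theta^{-1}\,\mathbb EE_i+L^3\theta^\delta\,\Phi. \tag{19}$$

*The term $\mathcal D_i$.* By (16), both $\langle v,Z_t\rangle+\hat x_t$ and $\langle v,Z_t\rangle+\hat y_{t^-}$ have absolute value at most $|r|+\beta$. Also $\sum_td_t^2=V_T/L^2-\sum_te_t^2$ and $\beta^2\ge\sum_te_t^2$. Therefore

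$$
\mathcal D_i\ge\frac{p-1}2(|r|+\beta)^{p-2}\sum_td_t^2\ge\frac{p-1}2\Big[L^{-2}V_T(|r|+\beta)^{p-2}-E_i\Big].
$$

Separating the cases $\beta\le128\sqrt{V_T}$ and $\beta>128\sqrt{V_T}$ shows that

$$h_r\big(\sqrt{V_T}\big)\le129\,V_T(|r|+\beta)^{p-2}+h_r(\beta)/128.$$

Take expectations and use (15) to obtain $\mathbb E\big[V_T(|r|+\beta)^{p-2}\big]\ge\Phi/258$. With $c_1:=(p-1)/2064$, it follows that

$$\mathbb E\,\mathcal D_i\ge4c_1L^{-2}\,\Phi-\mathbb EE_i. \tag{20}$$

*The term $\mathcal C_i$.* Put $W:=\langle v,Z_t\rangle$. Since $|W|+\beta\ge|v_1r|$,

$$\max\{|W|,\beta\}\ge\tfrac12|v_1|\max\{|r|,\beta\}.$$

Symmetry of $\nu$ gives $\int\psi'(W)\,d\nu=0$. The function $x\mapsto x\max\{|s|,x\}^{p-2}$ increases on $(0,\infty)$ for every $s$. Hence Lemma 2.1(a), (16) and Lemma 2.3 imply

$$
|\varphi_{Z_t}'(\hat x_t)|\le\int|\psi'(W+\hat x_t)-\psi'(W)|\,d\nu\lesssim\int\beta\max\{|W|,\beta\}^{p-2}d\nu\lesssim\beta\max\{|r|,\beta\}^{p-2}.
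$$

For $0<\vartheta\le1$, separating the cases $|\hat w|\le\vartheta\beta$ and $|\hat w|>\vartheta\beta$ gives

$$\beta\max\{|r|,\beta\}^{p-2}|\hat w|\le\vartheta\,h_r(\beta)+\vartheta^{-1}h_r(\hat w).$$

Choose $\vartheta$ to be a sufficiently small multiple of $L^{-2}$. By (15),

$$\mathbb E\,\mathcal C_i\le c_1L^{-2}\,\Phi+CL^2h_r(\hat w). \tag{21}$$

*Summing over rows.* We have $\theta^\delta=M^{-(p-1)/8}\le C_0^{-(p-1)/8}L^{-5}$. For large $C_0$, the multiples of $\Phi$ in (18) and (19) are each at most $c_1L^{-2}\Phi$. By (16), $\Phi\ge\mathbb E\,h_r(a^\top\bar y)$. Adding (18)–(21) over all rows gives

$$
\mathbb E[\mathcal W+\mathcal R+\mathcal C-\mathcal D]\le-c_1L^{-2}\,\mathbb EH(\bar y)+CL^2H(w)+CL\theta^{-1}\,\mathbb E\sum_iE_i.
$$

Let $S:=\sum_t\|z_t-z_{t-1}\|^2$, and note that $\|y_t-x_t\|\le\|z_t-z_{t-1}\|/T$. With auxiliary independent standard normal variables $\gamma_t$,

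$$
\sum_iE_i=\frac{\mathbb E_\gamma\big\|A\sum_t\gamma_t(y_t-x_t)\big\|_p^p}{\mathbb E|\gamma|^p}\lesssim\Lambda^p\Big(\sum_t\|y_t-x_t\|^2\Big)^{p/2}\le\frac{\Lambda^pS^{p/2}}{T^p}.
$$

For every $\alpha>0$,

$$\sup_{S\ge0}\Big\{\alpha S^{p/2}-\frac\mu2S\Big\}\lesssim\big(\alpha^{2/p}/\mu\big)^{\frac p{2-p}}. \tag{22}$$

Substitute these estimates into Lemma 3.1, and apply (22) with $\alpha=CL\theta^{-1}\Lambda^pT^{-p}$. Since $(L/\theta)^{2/p}\le L^2\sqrt M\le M$, the theorem follows. ∎

#### A.2.4 Proof of Theorem 3.4

Let $u_\mu$ minimize $F_\mu$, and put $\Delta_k:=F_\mu(u_k)-F_\mu(u_\mu)$. Since $F_\mu(u_\mu)\le F^\star+\mu D^2/2$, we have $\|u_\mu-u_0\|\le D$ and

$$F(u_k)-F^\star\le\Delta_k+\varepsilon/2. \tag{23}$$

*The initial gap.* Strong convexity of the problem defining $u_1$ gives

$$
\Delta_1\le B_f(u_1,u_0)-\frac\mu2\|u_1-u_\mu\|^2\le C\Lambda^p\big(D^p+\|u_1-u_\mu\|^p\big)-\frac\mu2\|u_1-u_\mu\|^2.
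$$

By (22) and $\mu=\varepsilon/D^2$, it follows that $\Delta_1\lesssim\varepsilon K^{2p/(2-p)}$.

*One refinement step.* Condition on $u=u_k$. By (7), (2) and the convexity of $P$, a sufficiently small $c_2$ ensures that

$$
\Delta_{k+1}-\Delta_k\le\tau P(\bar y)+C\tau^pH(\bar y)\le\frac\tau{L+1}\Big[(L+1)P(\bar y)+\frac{c_1}{L^2}H(\bar y)\Big].
$$

Apply Theorem 3.3 with $w=\tau w^\star$, where $w^\star:=u_\mu-u$. For small $c_2$,

$$
P(w)+C_1L^2H(w)\le\tau\big[P(w^\star)+C_1L^2\tau^{p-1}H(w^\star)\big]\le\tau\big[P(w^\star)+B_f(u_\mu,u)\big]=-\tau\Delta_k.
$$

Strong convexity of $F_\mu$ gives $\frac\mu2\|w\|^2\le\tau^2\Delta_k\le\tau\Delta_k/2$. The last term of Theorem 3.3 equals

$$C_1\varepsilon\,(MK^2/T^2)^{p/(2-p)}.$$

By (9) and $p/(2-p)>1$, this is at most $\tau\varepsilon/8$ when $C_2$ is large. Consequently,

$$
\mathbb E\Delta_{k+1}-\frac\varepsilon4\le\Big(1-\frac{\tau^2}{2(L+1)}\Big)\Big(\mathbb E\Delta_k-\frac\varepsilon4\Big).
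$$

Since $T\ge K$, we have $\log K\lesssim L$. Thus $\mathbb E\Delta_k\le\varepsilon/2$ for $k=\lceil CL^2\tau^{-2}\rceil$, and (23) proves the error bound.

*The oracle count.* We have $M/\tau\asymp L^{43/(p-1)}$. Minimality in (9) gives $L\lesssim\log K$ and $T\lesssim K(M/\tau)^{1/2}$. One run of Algorithm 1 uses $4M^2T+1$ gradients and $T$ proximal evaluations. Up to a constant, the total is at most

$$L^2\tau^{-2}M^2T\lesssim KL^2(M/\tau)^{5/2}\lesssim KL^{110/(p-1)}.$$

This proves the theorem. ∎

#### A.2.5 Proof of Theorem 3.5

We use two known results.

First, Theorem 1 of Shamir (2026), at a fixed accuracy, gives universal constants $\eta,c',C'>0$ with the following property. Let $\chi\ge C'$. Suppose that a randomized algorithm is given a unit vector $g$ and may multiply by an unknown symmetric matrix $S$ with spectrum in $[-\chi,-1]\cup[1,\chi]$. If, in every dimension and on every such input, it returns $x$ with $\|Sx-g\|\le\eta$ with probability at least $2/3$, then it needs at least $c'\chi$ products.

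Second, by Kashin (1977), there is a universal $c_0>0$ such that for every $n$ some $R\in\mathbb R^{2n\times n}$ with orthonormal columns satisfies $\|Rs\|_1\ge c_0\sqrt{2n}\,\|s\|$ for all $s$. By Hölder's inequality, $E:=(2n)^{1/2-1/p}R$ satisfies

$$c_0\|s\|\le\|Es\|_p\le\|s\|.$$

Take $\chi:=\eta c_0K/6$, which exceeds $C'$ for large $K$. Given $S$ and $g$, set

$$A:=\frac\Lambda\chi\,ES,\qquad b:=\frac{\Lambda D}\chi\,Eg.$$

Then $\|A\|_{2\to p}\le\Lambda$. The point $DS^{-1}g$ is a minimizer of norm at most $D$, and $F^\star=0$. The vector $b$ is known, and each gradient or product with $A$ or $A^\top$ can be simulated by at most two products with $S$.

By Markov's inequality, the output $u$ of the method satisfies $f(u)\le3\varepsilon$ with probability at least $2/3$. On this event,

$$\|S(u/D)-g\|\le\frac{\chi\,(3p\varepsilon)^{1/p}}{c_0\Lambda D}\le\frac{6\chi}{c_0K}=\eta.$$

The method therefore makes $\Omega(\chi)=\Omega(K)$ calls in the worst case. ∎
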